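# Sharp Limits of Upper Bound Minimization for AoI in FCFS Tandems with Periodic Arrivals and IFR Service

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sampling rate of a status update system is often chosen by minimizing an upper bound on the tail of the Age of Information (AoI). For tandem FCFS queues with periodic arrivals, Champati, Al-Zubaidy and Gross proposed a Chernoff bound and a refinement that evaluates $K$ terms per link exactly. Their evidence for the resulting rates is numerical. We determine the worst case of this method when the service times have increasing failure rate (IFR) and at least one has a density. Let $p^*$ be the least violation probability at age limit $d$, taken at the worst sampling phase. For $\rho\in[1/2,1]$ and $K\ge1$, the method achieves $(p^*)^\rho$, up to a logarithm and a factor depending only on $K$ and the number of links, at the age limit
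$$\Big(1+\frac{1+\rho-\sqrt{3\rho(2-\rho)}}{2K}\Big)d .$$
The Chernoff bound obeys the formula with $K=1$. Two-hop examples show that this whole curve is sharp for the bounds and, except for the refinement with $K=1$, for the true performance of the selected rates. If the age limit is left unchanged, no rule that ignores the order of the links can guarantee an exponent above $1/2$. Finally, on $N$ identical light-tailed random links, the Chernoff rate can lose a factor of order $N/\ln^3N$.

## I. Introduction

In a networked control system, a sensor sends status updates to an actuator over a sequence of links. The freshness of these updates is measured by the AoI, which is the age of the newest update delivered so far. Frequent sampling congests the queues, while rare sampling leaves the actuator with old information [2]. A safety-critical application therefore needs the sampling rate that makes the AoI least likely to exceed a given age limit $d$.

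Champati, Al-Zubaidy and Gross [1] studied this problem for periodic sampling and first-come-first-serve (FCFS) links. They replaced the violation probability by a union bound and called the result the Upper Bound Minimization Problem (UBMP). Bounding every term by Chernoff's inequality gives Chernoff-UBMP. Keeping $K$ terms per link exact gives $\alpha$-UBMP, where $\alpha$ bounds the ratio of the relaxed objective to the union bound. In their simulations the rates were nearly optimal, even where the bounds were loose. They left open how accurate the relaxation must be to give a good rate.

Minimizing an upper bound does not by itself give such a guarantee. One also needs a converse, showing that no other rate does much better than the bound predicts. We prove a converse and construct examples that match it. We compare the method at age limit $\gamma d$ with the optimum $p^*$ at age limit $d$, and call $\gamma\ge1$ the *stretch*.

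Our contributions are as follows. The first three concern independent IFR links, at least one of which has a density.

- For any number of links, we give a stretch at which the method attains $(p^*)^\rho$ up to an explicit prefactor (Theorem 1). No stretch is needed for $\rho=1/2$. For $\rho=1$, the stretch is $2-\sqrt3/2\approx1.134$ for Chernoff-UBMP and $1+(1-\sqrt3/2)/K$ for $\alpha$-UBMP.
- We show that this stretch cannot be reduced for any finite $K$ and any $\rho\in(1/2,1]$, already for two hops (Theorem 2). For $K\ne1$, the loss occurs in the true violation probability at the selected rate.
- We show that, without stretch, no rule that ignores the order of the links guarantees an exponent above $1/2$ (Theorem 3). This includes the exact UBMP. Among all such rules, Chernoff-UBMP therefore has the best worst-case exponent.
- For any fixed non-constant service distribution with a finite exponential moment, we show that Chernoff-UBMP loses a factor of order at least $N/\ln^3N$ on $N$ identical links, at a suitable age limit (Theorem 4).

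Section II reviews related work and Section III gives the model. Section IV contains two preliminary lemmas. The converse is proved in Section V, and the lower bounds are presented in Section VI. Section VII discusses common service distributions, and Section VIII concludes.

## II. Related Work

The bounds of [1] belong to the moment generating function (MGF) form of stochastic network calculus [3]. Later work extended statistical AoI bounds to Markov channels [4], event-triggered sources [5] and parallel systems [6]. In [4] and [5], the update interval is again selected from a bound. The authors of [7] use the minimizer of an upper bound in the same way for the mean AoI. We know of no earlier worst-case guarantee, or matching lower bound, for the rates of [1].

For a fixed stable tandem, the asymptotic decay rate of the delay tail is known [8]. Ciucu and Mehri [9] obtained non-asymptotic polynomial-exponential bounds that are numerically much sharper than MGF bounds. These results take the arrival process as given. Here the rate is optimized anew for each age limit, so agreement of decay rates at a fixed rate does not settle the question.

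We borrow several ideas. The tagged packet and the path representation in Lemma 1 come from [1]. Lemma 2 is a reverse Chernoff inequality of the kind proved for log-concave measures by Brazitikos and Chasapis [10], and we include a short proof of the form we need. It is classical that the order of servers affects delay, and that a deterministic server is better placed first in a two-hop tandem [11], [12]. Theorem 3 turns this effect into a lower bound for rate selection. The proof of Theorem 4 uses a standard blocking argument at the $\sqrt N$ scale identified by Glynn and Whitt [13].

## III. System Model and Problem Statement

A source generates packet $n\ge0$ at time $nT$, so the sampling rate is $1/T$. Packets cross $N$ initially empty FCFS links with infinite buffers. All service times are independent, and those of link $k$ are distributed as $X_k\ge0$. Write $M_k(s)=\mathbb E e^{sX_k}$ and $m=\max_k\mathbb EX_k<\infty$. If packet $n$ leaves the last link at time $D(n)$, the AoI is
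$$\Delta(t)=t-\max\{nT:D(n)\le t\}.$$

As in [1], a period is *feasible* if $m<T\le d$. We define
$$p(T,d)=\limsup_{t\to\infty}\mathbb P\{\Delta(t)>d\},\qquad p^*(d)=\inf_{m<T\le d}p(T,d).$$
The problem in [1] is written with a limit. In general the probability oscillates with the sampling phase, and the upper limit is the quantity that the bounds of [1] control.

We call the tandem an **IFR network** if every function $x\mapsto\mathbb P\{X_k>x\}$ is log-concave on $\mathbb R$ and at least one $X_k$ has a density. Constants and variables with log-concave densities have log-concave survival functions.

We now state the bounds of [1] in a common notation. For $v\in\{0,1,\dots\}^N$, let $|v|=\sum_kv_k$. Let $S_v$ be a sum of independent variables containing $v_k+1$ copies of $X_k$ for each $k$. Put $\beta_k=M_k(s)e^{-sT}$ and
$$\Phi_v(T,d)=\mathbb P\{S_v>d+(|v|-1)T\},$$
$$\Psi_v(s,T,d)=e^{-s(d-T)}\prod_{k=1}^NM_k(s)\beta_k^{v_k}.$$
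Chernoff's inequality gives $\Phi_v\le\Psi_v$. For an integer $K\ge0$, define
$$Q_K(T,d)=\inf_s\sum_{v:\,\max_kv_k\ge K}\Psi_v(s,T,d),$$
$$B_K(T,d)=\sum_{v:\,\max_kv_k<K}\Phi_v(T,d)+Q_K(T,d).$$
The infimum is over $s>0$ with all $\beta_k<1$, and is infinite if there is no such $s$. The series in $Q_K$ is geometric, with sum
$$\Psi_0\,\frac{1-\prod_k(1-\beta_k^K)}{\prod_k(1-\beta_k)}.$$

Thus $B_0$ is the objective of Chernoff-UBMP [1, Theorems 2, 4, 6]. For $K\ge1$, $B_K$ is the objective of $\alpha$-UBMP [1, Theorems 3, 5]. The exact UBMP has objective $B_\infty=\sum_v\Phi_v$. Clearly $B_0\ge B_1\ge\dots\ge B_\infty$.

Let $B_K^*(d)$ be the infimum of $B_K(T,d)$ over feasible periods. We call a feasible $T$ a **$K$-solution at $d$** if $B_K(T,d)\le2B_K^*(d)$. This includes all exact minimizers and avoids questions about their existence.

## IV. AoI Violation Probability Analysis

We first record that each term of the union bound is also a lower bound. Number the packets backwards from a tagged packet, which gets the number $0$. The *path* $v$ uses, on link $k$, the packets $u_k,\dots,u_k+v_k$, where $u_k=v_{k+1}+\dots+v_N$. We realize $S_v$ as the total service time on this path.

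**Lemma 1.** *For every feasible $T$,*
$$p(T,d)=\mathbb P\Big(\bigcup_v\{S_v>d+(|v|-1)T\}\Big).\tag{1}$$
*In particular, $\sup_v\Phi_v(T,d)\le p(T,d)\le B_\infty(T,d)$.*

*Proof.* Iterating the FCFS recursion shows that $D(n)-nT$ has the law of $\max_{|v|\le n}(S_v-|v|T)$. These maxima increase to $Y=\sup_v(S_v-|v|T)$.

Let $\hat n=\lceil(t-d)/T\rceil$ and $\varphi=\hat nT-(t-d)$. Packets leave in order, so $\Delta(t)>d$ exactly when $D(\hat n)>t$, that is, when $D(\hat n)-\hat nT>d-\varphi$. The phase $\varphi$ takes every value in $[0,T)$ during each period. Hence
$$p(T,d)=\sup_{\varphi<T}\mathbb P\{Y>d-\varphi\}=\mathbb P\{Y>d-T\},$$
which is (1). ∎

When $|v|=1$, the term $\Phi_v$ does not depend on $T$, so it bounds $p^*(d)$ from below. The next lemma converts this bound into information about the MGFs.

**Lemma 2.** *Let $Z\ge0$ have a continuous log-concave survival function, and let $\mathbb P\{Z>d\}\le\varepsilon$ with $0<\varepsilon<1/e$. Then, for some $s>0$,*
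$$\mathbb Ee^{s(Z-d)}\le e\,\varepsilon\ln(1/\varepsilon).$$

*Proof.* Put $L=\ln(1/\varepsilon)$ and choose $y\le d$ with $\mathbb P\{Z>y\}=\varepsilon$. A supporting line at $y$ gives $h>0$ such that $\mathbb P\{Z>u\}\le\varepsilon e^{-h(u-y)}$ for all $u$. Thus $Z$ is stochastically smaller than $y+(E-L)/h$, where $E$ is exponential with mean one. With $s=h(1-1/L)$ we obtain $\mathbb Ee^{s(Z-y)}\le Le^{1-L}$. ∎

## V. A Converse for IFR Networks

For $\rho\in[1/2,1]$, define
$$\kappa=\kappa(\rho)=\frac{1+\rho-\sqrt{3\rho(2-\rho)}}2,\qquad b_\rho=\frac{1-2\kappa}{2\rho}.$$
We have $\kappa(1/2)=0$ and $\kappa(1)=1-\sqrt3/2$. For $\rho>1/2$, we have $\kappa>0$ and $0<b_\rho<1$. Since $(1-2\kappa)^2=4\rho(\kappa+1-\rho)$, every real $b$ satisfies
$$\kappa(1+2b)-(1-b)\big(\rho(1+b)-1\big)=\rho(b-b_\rho)^2.\tag{2}$$

### A. A Common Chernoff Parameter

Lemma 2 will supply one Chernoff parameter for each path with $|v|=1$. The bound $Q_K$, however, must use the same parameter for all paths. We now compute the cost of this restriction.

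Write $r=1/s$ and set
$$g_k(r)=r\ln M_k(1/r),\qquad G=\sum_kg_k,\qquad g=\max_kg_k.$$
Each $g_k$ is convex, being the perspective of a convex function. By Jensen's inequality, it is nonincreasing and at least $\mathbb EX_k\ge0$.

**Lemma 3.** *Let $\ell>0$, $\rho\in[1/2,1]$ and $a=\rho\ell$. Suppose that for each $k$ there is $r_k>0$ with*
$$G(r_k)+g_k(r_k)+\ell r_k\le d.\tag{3}$$
*Then there are $r,r'>0$ such that*
$$G(r)+g(r)+ar\le(1+\kappa)d,\tag{4}$$
$$G(r')+g(r)+ar'\le d.\tag{5}$$

*Proof.* Let $F_k(u)=G(u)+g_k(u)+au$ and $F=\max_kF_k$. Each $F_k$ is finite and continuous on $[\min_kr_k,\max_kr_k]$ and differentiable in its interior. Let $r$ minimize $F$ on this interval. If $F(r)\le d$, take $r'=r$. Assume from now on that $F(r)>d$.

Call $k$ active if $g_k(r)=g(r)$. For active $k$ we have $F_k(r_k)\le d<F_k(r)$. By convexity, $F_k$ decreases strictly under a small move from $r$ towards $r_k$. Since $r$ minimizes $F$, there must be active indices $i,j$ with $r_j<r<r_i$, and then $F_i'(r)<0<F_j'(r)$. Because $g(r)=g_j(r)\le g_j(r_j)$, inequality (5) holds with $r'=r_j$.

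To prove (4), put
$$I_k=-g_k'(r)\ge0,\qquad x_k=g_k(r)+rI_k\ge0,$$
and let $I=\sum_kI_k$ and $x=\sum_kx_k$. The signs of the two derivatives give $I+I_j<a<I+I_i$. Hence $x_i>x_j$, and for some $\lambda\in(0,1)$,
$$a=I+\lambda I_i+(1-\lambda)I_j,\qquad F(r)=x+\lambda x_i+(1-\lambda)x_j.$$

We bound $d$ from below twice, using the tangent inequalities $g_k(u)\ge x_k-uI_k$. First, (3) for $j$ gives
$$d\ge x+x_j+r_j(\ell-I-I_j)\ge x+x_j.\tag{6}$$
Second, let $c=\min\{1,(1+\lambda)/\rho-1\}>0$. Then
$$\ell\ge\frac{I+\lambda I_i}{\rho}\ge I-I_i+\frac{1+\lambda}{\rho}I_i\ge I+cI_i.$$
Using $g_i\ge cg_i$ in (3) for $i$, we obtain
$$d\ge x+cx_i+r_i(\ell-I-cI_i)\ge x+cx_i.\tag{7}$$

If $c=1$, then (7) contradicts $F(r)>d$. Therefore $\lambda=\rho(1+c)-1$. Put $b=x_j/x_i\in[0,1)$. By (6) and (7),
$$\begin{aligned}\frac{F(r)-d}{x_i}&\le b+\lambda(1-b)-\max\{b,c\}\\&=(1-b)\big(\rho(1+b)-1\big)+\rho(1-b)(c-b)-(c-b)^+\\&\le\kappa(1+2b).\end{aligned}$$
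The last step uses (2) and $0\le\rho(1-b)\le1$. Finally, $i\ne j$, so (6) gives $d\ge x_i(1+2b)$. This proves (4). ∎

### B. The Guarantee

Write $\bar K=\max\{K,1\}$ and
$$C_{N,K}=\frac{(N+\bar K)^{N+\bar K}}{N^N\bar K^{\bar K}}.$$
In particular, $C_{N,0}=C_{N,1}<e(N+1)$.

**Theorem 1.** *Consider an IFR network with $p^*=p^*(d)\in(0,1/e)$. For an integer $K\ge0$ and $\rho\in[1/2,1]$, let $d'=(1+\kappa(\rho)/\bar K)d$. Then*
$$\min\{1,B_K^*(d')\}\le C_{N,K}\Big(e\,p^*\ln\frac1{p^*}\Big)^{\rho}.\tag{8}$$
*For every $K$-solution $T$ at $d'$, the probability $p(T,d')$ is at most twice the right-hand side.*

*Proof.* Fix $\varepsilon\in(p^*,1/e)$ and a feasible $T^\circ$ with $p(T^\circ,d)\le\varepsilon$. By Lemma 1,
$$\Phi_v(T^\circ,d)\le\varepsilon\quad\text{for all }v.\tag{9}$$
Define $\ell>0$ by $e^{-\ell}=e\varepsilon\ln(1/\varepsilon)$, and let $a=\rho\ell$. Note that $\varepsilon\le e^{-a}$.

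Sums of independent IFR variables are IFR [14], and every $S_v$ has a density. Lemma 2 therefore applies to $S_v$ when $v$ is the $k$th unit vector, and it gives (3). Take $r,r'$ from Lemma 3, and put
$$s=\frac1r,\qquad\delta=d'-d=\frac{\kappa d}{\bar K},\qquad z=\frac{\bar K}{N+\bar K}.$$
For a period $T>g(r)$, let $\beta=\max_k\beta_k=e^{(g(r)-T)/r}$. By (4),
$$\Psi_v(s,T,d')\le e^{(G(r)+g(r)-d')/r}\beta^{|v|-1}\le e^{-a}e^{(\bar K-1)\delta/r}\beta^{|v|-1}.\tag{10}$$
We choose $T$ so that, at this $s$, the term of $B_K(T,d')$ indexed by $v$ is at most $e^{-a}z^{|v|-\bar K}$.

**Case 1:** $K\le1$ or $e^{-\delta/r}\ge z$. Choose $T$ so that $\beta=z$. The required bound follows from (10) and $\Phi_v\le\Psi_v$.

**Case 2:** $K\ge2$ and $e^{-\delta/r}<z$. Choose $T=\max\{T^\circ,g(r)\}+\delta$. Then $\beta\le e^{-\delta/r}<z$, and (10) gives the required bound for $|v|\ge K$.

The terms with $|v|<K$ are evaluated exactly, and it suffices to bound each by $e^{-a}$. For $1\le|v|<K$, this follows from (9), since $T\ge T^\circ$ and $d'\ge d$. For $v=0$,
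$$\Phi_0(T,d')=\mathbb P\big\{S_0>d-\max\{T^\circ,g(r)\}\big\}\le e^{-a}.$$
Here we use (9) if the maximum is $T^\circ$. Otherwise we use (5) and Chernoff's inequality with parameter $1/r'$.

In both cases, summing over $v$ gives
$$B_K(T,d')\le e^{-a}z^{-\bar K}(1-z)^{-N}=C_{N,K}e^{-a}.$$
We have $T>g(r)\ge m$. If $C_{N,K}e^{-a}<1$, then also $T\le d'$, since otherwise $\Phi_0(T,d')=1$. Thus $\min\{1,B_K^*(d')\}\le C_{N,K}e^{-a}$. Letting $\varepsilon\downarrow p^*$ proves (8). The last assertion follows from Lemma 1. ∎

**Corollary 1.** *Consider an IFR network with $p^*=p^*(d)\in(0,1/e)$. For $0\le K\le\infty$, every $K$-solution $T$ at $d$ satisfies*
$$p(T,d)\le2e(N+1)\sqrt{e\,p^*\ln(1/p^*)}.\tag{11}$$
*Suppose also that one link has the largest MGF for all $s>0$, as holds for a single hop or identical links. Then*
$$p(T,d)\le2e^2(N+1)\,p^*\ln(1/p^*).\tag{12}$$

*Proof.* We have $B_K^*\le B_0^*$, so (11) follows from (8) with $\rho=1/2$. If link $k$ has the largest MGF, then $g=g_k$, and (3) gives $G(r_k)+g(r_k)+\ell r_k\le d$. Case 1 above, with $K=0$, $r=r_k$, $a=\ell$ and $\delta=0$, gives (12). ∎

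## VI. Lower Bounds for Two-Hop and N-Hop Scenarios

The proof of Lemma 3 locates the loss. A path with $|v|=1$ contains one extra service time, which belongs to a single link. A common Chernoff parameter behaves as if this service time could be divided between two links, in the proportions $\lambda$ and $1-\lambda$. We now show that this effect can mislead the choice of rate by the full amount that Theorem 1 allows.

### A. The Stretch Is Sharp

**Theorem 2.** *Fix an integer $K\ge0$, $\rho\in(1/2,1]$ and $1\le\gamma<1+\kappa(\rho)/\bar K$. There are $d>0$, $\rho'<\rho$ and a sequence of two-hop IFR networks with bounded service times, along which $0<p^*(d)\to0$ and*
$$B_K^*(\gamma d)\ge p^*(d)^{\rho'}.$$
*If $K\ne1$, then every $K$-solution $T$ at $\gamma d$ also satisfies*
$$p(T,\gamma d)\ge p^*(d)^{\rho'}.$$

*Proof.* See Appendix A. ∎

Thus (8) fails at any smaller stretch, whatever constant or power of $\ln(1/p^*)$ is placed on its right-hand side.

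### B. Rules That Ignore the Link Order

A rate selection rule maps the service distributions and the age limit to a feasible period. We call it *order-blind* if permuting the links does not change its output. Every $B_K$, including $B_\infty$, is invariant under such permutations. The next theorem applies to any order-blind rule, regardless of its computational cost.

**Theorem 3.** *For every order-blind rule and every sufficiently small $w>0$, there are a two-hop IFR network and an age limit $d$ with $0<p^*(d)\le2w$, at which the selected period satisfies*
$$p(T,d)\ge\sqrt{p^*(d)/5}.$$

*Proof.* Put
$$\eta=w^4,\qquad b=1-2w,\qquad c=1-w+\eta,\qquad d=2b+c+\eta.$$
One link has the constant service time $b$. The other has a service time $X$ with density $1$ on $[0,1-w]$ and density $w/\eta$ on $(1-w,c]$. Its survival function is concave on $(-\infty,c]$, so $X$ is IFR. It is also stochastically smaller than a uniform variable on $[0,1]$. In either order, the path with two copies of $X$ and one copy of $b$ shows that $p^*(d)>0$.

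**Constant link first.** Take $T=b+\eta$. Since $T>b$, the event in (1) for $(v_1,v_2)$ is contained in the event for $(0,v_2)$. With $j=v_2+1$, the latter says that $j$ copies of $X$ sum to more than $c+(j-1)T$. This is impossible for $j=1$. For $j\ge2$, the threshold is at least $j-(2j-1)w$. Comparison with uniform variables gives
$$p^*(d)\le\sum_{j\ge2}\frac{((2j-1)w)^j}{j!}\le\frac92w^2+\sum_{j\ge3}(2ew)^j\le5w^2.$$
On the other hand, every feasible $T\ge b+2\eta$ has
$$p(T,d)\ge\Phi_0(T,d)\ge\mathbb P\{X>1-w\}=w.$$

**Constant link second.** Take $T=c$. Since $X\le c$, the events in (1) with $v_2\ge1$ are impossible. Those with $v_2=0$ require the first service time of the tagged packet to exceed $b$. Hence $p^*(d)\le2w$.

Now let $b<T<b+2\eta$. The path $(1,2i)$ uses packets $2i$ and $2i+1$ on the first link. Its event occurs whenever their service times sum to more than $2-3w+(4i+2)\eta$. For $0\le i<\lfloor w^{-3}/4\rfloor$, it is enough that both exceed $1-w$. These pairs are disjoint, so
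$$p(T,d)\ge1-(1-w^2)^{\lfloor w^{-3}/4\rfloor}\ge\tfrac12.$$

The rule selects the same $T$ for both orders. If $T\ge b+2\eta$, the first order proves the theorem. Otherwise the second does. ∎

***Remark 1:*** By (11) and Theorem 3, even the exact union bound does not improve the worst-case exponent of Chernoff-UBMP at an unchanged age limit. This example is sensitive to $d$, and necessarily so. Since $B_\infty^*\le B_K^*$ for all $K$, Theorem 1 shows that the exact UBMP attains the exponent $1$ at every fixed stretch $\gamma>1$. The losses in Theorem 2, in contrast, persist under a fixed stretch.

### C. Long Tandems of Identical Links

The authors of [1] cautioned that Chernoff-UBMP may give poor rates when $N$ is large. The next result confirms this, and does not need the IFR assumption.

**Theorem 4.** *Fix a service distribution with mean $m$, variance $\sigma^2>0$ and an MGF that is finite near zero. Consider $N$ links with this distribution, and let $d=(N+1)m+\sigma\sqrt N\ln N$. There is $c>0$ such that, for all large $N$, we have $p^*(d)>0$ and every $0$-solution $T$ at $d$ satisfies*
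$$p(T,d)\ge\frac{cN}{\ln^3N}\,p^*(d).$$

*Proof.* See Appendix B. ∎

The proof also gives $\ln(1/p^*(d))=O(\ln^2N)$. Hence the factor $N+1$ in (12) cannot be replaced by $O(N^{1-\theta})$ for any $\theta>0$.

## VII. Application Examples

### A. Exponential and Erlang Service

These distributions have log-concave densities, so Theorem 1 applies to any combination of them. Exponential links have ordered MGFs, as do Erlang links with a common shape parameter. For those networks the stronger bound (12) holds. This covers all the exponential and Erlang experiments of [1], and shows that the polynomial loss of Theorem 2 cannot occur in those families.

For a general two-hop IFR network, Chernoff-UBMP attains the exponent $1$ after a $13.4\%$ increase of the age limit, with $C_{2,0}=27/4$. The choice $K=30$ made in [1] needs an increase of less than $0.45\%$, with $C_{2,30}<1800$.

### B. Geometric and Hyper-Exponential Service

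These distributions are not IFR in our sense, but a comparison covers them. Suppose that some IFR network, with service times $\tilde X_k$, satisfies
$$\mathbb P\{X_k>x\}\le\mathbb P\{\tilde X_k>x\}\le A\,\mathbb P\{X_k>x\}\quad\text{for all }x,k.$$
For $|v|=1$, replacing the summands one at a time increases $\mathbb P\{S_v>d\}$ by a factor of at most $A^{N+1}$, and does not decrease the MGF. The IFR assumption was used only to obtain (3). Therefore Theorem 1 and Corollary 1 hold with $p^*$ replaced by $A^{N+1}p^*$, provided this number lies in $(0,1/e)$.

For geometric service with success probability $q<1$, take $\mathbb P\{\tilde X>x\}=(1-q)^{(x-1)^+}$ and $A=1/(1-q)$. For hyper-exponential service, take $\tilde X$ to be the slowest phase and $A$ the reciprocal of its weight.

***Remark 2:*** Some restriction on the distributions is needed in (8). Consider one link whose service time is exponential with rate $\nu$ with probability $\nu^2$, and zero otherwise. A packet waits only if the server was busy throughout the preceding period, which has stationary probability at most $\nu/T$. Taking $T=d$ gives $p^*(d)\le\nu^2+\nu/d$. However, every admissible $s$ is below $\nu$, so
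$$B_K^*(d')\ge\frac{e^{-\nu(K+1)d'}}{\nu d'}.$$
For fixed $d$, $d'$ and finite $K$, the optimum tends to zero as $\nu\to0$, while the bound diverges.

## VIII. Conclusion and Future Work

For IFR networks, we have found the exact worst-case trade-off between the age limit and the reliability exponent for the Chernoff and $\alpha$-relaxed bounds of [1]. For $K\ne1$, the same trade-off governs the selected rates. Without any increase of the age limit, the best exponent for an order-blind rule is $1/2$.

Several questions remain. For $K=1$ and a stretch above one, Theorem 2 concerns only the value of the bound, and the selected rate may do better. We have not determined whether the logarithm in (8) is needed in the guarantee for the selected rate. Finally, the bounds of [9] depend on the order of the links, so Theorem 3 does not apply to them. It would be useful to know whether minimizing such a bound gives the exponent $1$ without stretch.

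## Appendix

### A. Proof of Theorem 2

**Parameters.** Let $b=b_\rho$. For small $\eta>0$, define $d$, $d'$, $\delta$ and $\lambda$ by
$$d=1+2b+4\eta,\qquad d'=\gamma d=1+2b+\delta,\qquad\lambda=\frac{\bar K\delta}{1-b}.$$
As $\eta\to0$, $\lambda$ tends to $\bar K(\gamma-1)(1+2b)/(1-b)$. By (2) and the assumption on $\gamma$, this limit is less than $\rho(1+b)-1$. We can therefore fix $\eta$ and $\rho'<\rho$ with
$$1+\lambda+\eta<\rho'(1+b).\tag{13}$$
It follows that $\lambda+\eta<b$ and $4\eta\le\delta\le\lambda(1-b)$. Put $s_0=1/(1-b)$. Then $1<s_0<1/\eta$ and $s_0-1=bs_0$.

**The networks.** Let $J(x)=\max\{x,1+(x-1)/\eta\}$. For real $n>0$, let $Z_n$ have the log-concave density proportional to $e^{-nJ(x)}$ on $[0,1+\eta]$. We let $n\to\infty$ and write $\doteq$ for equality up to a factor $e^{o(n)}$. Laplace's method gives
$$\mathbb P\{Z_n>x\}\doteq e^{-nJ(x)}\quad(0\le x<1+\eta),$$
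$$\mathbb Ee^{nsZ_n}\doteq e^{n(s-1)}\quad(1\le s\le1/\eta).$$
Take
$$X_1=Z_n,\qquad X_2=\begin{cases}b,&K\ge1,\\(1-\eta)b+\eta Z_{\eta n},&K=0.\end{cases}$$
In both cases $X_2\le b+\eta$, and
$$M_1(ns_0)\doteq M_2(ns_0)\doteq e^{nbs_0}.\tag{14}$$
Also, uniformly over all $s>0$,
$$M_1(ns)\ge e^{ns}\,\mathbb P\{Z_n>1\}\ge e^{n(s-1)-o(n)}.\tag{15}$$

**The optimum.** Fix $y\ge d$ and a period $T$ above the upper end of the support of $X_2$. At the Chernoff parameter $n$ we have $M_1(n)\doteq1$, $M_2(n)\le e^{n(b+\eta)}$ and $\beta_1,\beta_2\to0$. Thus, for large $n$,
$$\sum_{v:\,v_1\ge1}\Phi_v(T,y)\le\frac{e^{-ny}M_1(n)^2M_2(n)}{(1-\beta_1)(1-\beta_2)}\le e^{-n(1+b)}.\tag{16}$$
For $T=b+2\eta$ and $y=d$, the terms with $v_1=0$ vanish, because
$$1+\eta+(v_2+1)(b+\eta)\le d+(v_2-1)T.$$
Hence $p^*(d)\le e^{-n(1+b)}$. Moreover, $p^*(d)\ge\mathbb P\{S_{(1,0)}>d\}>0$, since $d<2+b$.

By (13), it now suffices to prove the lower bound $e^{-n(1+\lambda+\eta)-o(n)}$. We prove it for $B_1^*(d')$ when $K=1$, and for $p(T,d')$ at every $K$-solution when $K\ne1$. In the latter case, the claim about $B_K^*$ follows from $p(T,d')\le2B_K^*(d')$.

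**Case 1: $K\ge1$.** Feasible periods have the form $T=b+t$ with $t>0$. Put
$$\mu=\mu(t)=\frac{\delta+(K-1)t}{1-b},$$
so that
$$d'+(K-1)T=(1+\mu)+(1+K-\mu)b.\tag{17}$$
We claim that, for fixed $t$ with $\mu(t)\le1$,
$$Q_K(b+t,d')\doteq e^{-n(1+\mu(t))}.\tag{18}$$

At any parameter $ns$, the series in $Q_K$ is at least the geometric mean of $\Psi_{(K,0)}$ and $\Psi_{(0,K)}$ with weights $\mu/K$ and $1-\mu/K$. By (15) and (17), this mean is
$$e^{-ns(d'+(K-1)T)}M_1(ns)^{1+\mu}e^{nsb(1+K-\mu)}\ge e^{-n(1+\mu)-o(n)},$$
uniformly in $s$ and $t$. Conversely, at the parameter $ns_0$, (14) gives $\beta_1\doteq\beta_2\doteq e^{-ns_0t}$. Up to a factor $e^{o(n)}$, the series then equals
$$e^{-ns_0(d'+(K-1)T-(K+2)b)}=e^{-n(1+\mu)}.$$
This proves (18). If $K=1$, then $\mu(t)=\lambda$ for all $t$, and the uniform lower bound completes the proof.

Let $K\ge2$. Now $\mu$ is strictly increasing, and $\mu(\delta)=\lambda$. Set
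$$t_1=\delta-\eta\lambda,\qquad t_2=\delta-\eta(\lambda+\eta),$$
so that $0<t_2<t_1<\delta$. Since $\Phi_0(b+t,d')=\mathbb P\{Z_n>1+\delta-t\}$, we have
$$\Phi_0(b+t_1,d')\doteq e^{-n(1+\lambda)},\qquad\Phi_0(b+t_2,d')\doteq e^{-n(1+\lambda+\eta)}.$$
At $T=b+t_1$, each of the $K$ exact terms with $v_1=0$ is at most $\Phi_0$. The other exact terms are covered by (16). As $\mu(t_1)<\lambda<b$, we obtain
$$B_K(b+t_1,d')\doteq e^{-n(1+\mu(t_1))}.$$

The function $Q_K$ is nonincreasing in $T$, because all its terms have $|v|\ge1$. By (18), every feasible $T\le b+t_2$ therefore has
$$B_K(T,d')\ge e^{-n(1+\mu(t_2))-o(n)}.$$
This is exponentially larger than $B_K(b+t_1,d')$. For large $n$, every $K$-solution thus exceeds $b+t_2$. Lemma 1 gives $p(T,d')\ge\Phi_0(b+t_2,d')$, as required.

**Case 2: $K=0$.** Put $x_2=b+\eta(1-b)$. Then $\mathbb P\{X_2>x_2\}\doteq e^{-n\eta}$. Hence, uniformly over $s>0$,
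$$M_2(ns)\ge e^{n(sx_2-\eta)-o(n)}.\tag{19}$$
For small fixed $t>0$, (14) gives $B_0(b+t,d')\le e^{-n(1+\lambda-s_0t)+o(n)}$. Letting $t\downarrow0$, we obtain
$$B_0^*(d')\le e^{-n(1+\lambda)+o(n)}.\tag{20}$$

Fix $\theta\in(0,\eta]$ and put $\mu=\lambda-\eta-\theta\in(0,b)$. Let $T=b+t$ with $t\ge\theta$. At any admissible parameter $ns$, the series in $B_0$ is at least $\Psi_0\beta_1^\mu$. By (15) and (19),
$$\Psi_0\beta_1^\mu\ge\exp\Big\{ns\big[(1-\mu)t-(1-b)\theta\big]-n(1+\mu+\eta)-o(n)\Big\}.$$
The bracket is nonnegative. Thus $B_0(T,d')\ge e^{-n(1+\lambda-\theta)-o(n)}$, uniformly over $T\ge b+\theta$. By (20), every $0$-solution satisfies $T<b+\theta$ once $n$ is large.

Choose the integer $j$ with $\lambda<j\eta\le\lambda+\eta$, and note that $j>2$. Take $\theta$ small enough that $(j-2)\theta\le(j\eta-\lambda)(1-b)$. For $T<b+\theta$ we then have
$$1+jx_2\ge d'+(j-2)T.$$
Applying Lemma 1 to the path $(0,j-1)$ gives
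$$p(T,d')\ge\mathbb P\{X_1>1\}\,\mathbb P\{X_2>x_2\}^j\ge e^{-n(1+\lambda+\eta)-o(n)}.$$
Discarding finitely many values of $n$ completes the proof. ∎

### B. Proof of Theorem 4

Choose the time unit so that $\sigma=1$. Put $L=\ln N$ and
$$\Lambda(s)=\ln\mathbb Ee^{s(X_1-m)}=s^2/2+O(|s|^3).$$
We use Cramér's moderate deviation theorem [15, Ch. VIII]. Under our assumptions, it states that if $y\to\infty$ and $y=o(N^{1/6})$, then
$$\mathbb P\{S_0-Nm>y\sqrt N\}\sim\frac{e^{-y^2/2}}{y\sqrt{2\pi}}.$$
Applied to the $N+1$ summands of a path with $|v|=1$, it shows that $p^*(d)\ge e^{-O(L^2)}$.

**The selected period.** With $\beta=M_1(s)e^{-sT}$, we have
$$\sum_v\Psi_v=\frac{e^{-f(s)}}{\beta(1-\beta)^N},\qquad f(s)=sL\sqrt N-(N+1)\Lambda(s).$$
The function $f$ is concave, and $f(y/\sqrt N)=yL-y^2/2+o(1)$ uniformly for $0\le y\le2L$. The maximum of $\beta(1-\beta)^N$ is $1/C_{N,0}$, attained at $\beta=1/(N+1)$. This value of $\beta$, together with $s=L/\sqrt N$, corresponds to a feasible period of order $\sqrt N$.

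Consequently, for large $N$, every $0$-solution has an admissible $s$ with
$$\frac{e^{-f(s)}}{\beta(1-\beta)^N}\le3C_{N,0}\,e^{-L^2/2}.$$
This forces $f(s)\ge L^2/2-\ln3$, and hence $s\le(L+2)/\sqrt N$. It also forces $N\beta e^{-N\beta}\ge(1-o(1))/(3e)$, and hence $\beta\le4/N$. Since $\beta\ge e^{-s(T-m)}$, we obtain
$$T-m\ge\sqrt N\,\frac{L-\ln4}{L+2}\ge\sqrt N\,(1-4/L).$$
Lemma 1 and Cramér's theorem now give, for a constant $c_1>0$,
$$p(T,d)\ge\mathbb P\{S_0-Nm>(L-1+4/L)\sqrt N\}\ge\frac{c_1N}{L}e^{-L^2/2}.\tag{21}$$

**A better period.** Let $s=L/\sqrt N$. Divide the links into $q\le2L^2$ consecutive blocks, each with at most $N/L^2$ links. For a packet and a block, let $P_i$ be the partial sums of the packet's centered service times in that block, and let $H=2\max_i|P_i|$. Then $H$ bounds the centered sum over any interval of links in the block. Doob's $L^2$ inequality, applied to $e^{sP_i}$ and $e^{-sP_i}$, gives
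$$\mathbb Ee^{sH}\le8e^{2+o(1)}\le60.$$

Group the paths by $w=(w_1,\dots,w_q)$, where $w_j$ is the sum of the $v_k$ in block $j$. The vector $w$ determines which packets a path uses in each block.

- If $w_j=0$, one fixed packet crosses the whole block.
- If $w_j\ge1$, the path uses $w_j+1\le2w_j$ fixed packets, each on an interval of links. We bound each contribution by its variable $H$.

Variables belonging to different pairs of packet and block are independent. Since $\Lambda\ge0$, all centered path sums in the group are bounded by one variable whose MGF at $s$ is at most $e^{N\Lambda(s)}60^{2|w|}$.

The event in (1) requires a centered path sum above $L\sqrt N+(|w|-1)(T-m)$. Choose $T$ by $e^{s(T-m)}=2q\cdot60^2$, which is feasible for large $N$. A union bound over the groups gives, for a constant $c_2$,
$$p^*(d)\le e^{-L^2+N\Lambda(s)}e^{s(T-m)}\sum_w(2q)^{-|w|}\le c_2L^2e^{-L^2/2},\tag{22}$$
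because the sum equals $(1-1/(2q))^{-q}\le2$. Comparing (21) with (22) proves the theorem. ∎
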